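# Self-Stabilising Connectionist Systems for Covered Logic Programs — A Characterisation of Polynomial Settling Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known translations of first-order logic programs into standard connectionist systems build a larger network whenever more accuracy is wanted. Simulating a Turing machine keeps the size fixed, but relies on a prescribed initial state and exact arithmetic. We combine fixed size with robustness. For every finite covered program with a computable enumeration of its ground atoms, we construct one recurrent ReLU network with rational weights whose output converges to the embedded single-step operator. It does so from every initial state outside a linear subspace of codimension two. If the enumeration is length-lexicographic and the network starts in a fixed trapping region, then the first $l$ atoms are correct after $\mathrm{poly}(l)$ steps, and remain correct under adversarial errors of size $2^{-\mathrm{poly}(l)}$ in every step. This follows from a general theorem: a function $f:[0,1]\to[0,1]$ is the limiting output of a self-stabilising rational ReLU network if and only if it is computable, and the settling time can be made polynomial if and only if $f$ is computable in polynomial time. Conversely, every such network that maps interpretations to interpretations can be translated into a finite acyclic program with auxiliary predicates.

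## 1 Introduction

A first-order logic program is a finite text which settles infinitely many questions. A connectionist system is a finite device which is valued for tolerating imprecise components and disturbed states. An integration of the two should keep both virtues: one finite program should become one finite network, and that network should be robust. It should also be possible to translate back [2].

The usual route embeds the single-step operator $T_P$ of a program into the real numbers. Approximating networks were shown to exist in [14; 13], and Bader, Hitzler and Witzel [3] constructed them for covered programs. Their networks tolerate small errors, but each serves only one accuracy, and the number of hidden units is exponential in the number of input digits that matter. They identify three further difficulties. The number of iterations must in general be known beforehand, refinement requires new units, and hardware precision is limited.

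Networks of fixed size are available from Turing machine simulations [22]. Abadie, Hutter and Bölcskei [1] have shown that a single recurrent ReLU network with real weights approximates a given continuous function ever better as it runs; rates for such networks are studied in [24]. These computations start from a prescribed state and are not designed to recover if it is corrupted. Bournez, Graça and Pouly [7] treat polynomial differential equations. Their perturbation-tolerant variants receive the precision as an input, their online variant starts from a prescribed state, and the variables may grow without bound. Where robustness comes from a stable equilibrium, as for chemical reaction networks, only algebraic numbers and functions are obtained [11; 12].

In this paper we ask for *self-stabilisation*, in the spirit of [10]. The input is held constant, and the output must converge to the right value uniformly over all initial states in a compact trapping region. The network is never told the accuracy. We prove that rational ReLU networks stabilise exactly the computable functions $[0,1]\to[0,1]$, and stabilise in polynomial time exactly the polynomial-time computable ones (Theorem 5.3). To our knowledge, neither characterisation was known. Tolerance of persistent noise follows, with the admissible noise depending on the accuracy. Such a dependence is to be expected, since a fixed noise level leaves only finite memory [19].

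Section 2 fixes notation. In Section 3 we compute a function by steps that can be undone. Section 4 nests these computations so that every sufficiently long run contains fresh ones, wherever it starts. Section 5 turns this machine into a continuous network and proves the main theorem. Section 6 applies it to the encoding and extraction of logic programs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Logic Programs

Programs are finite sets of clauses $A\leftarrow L_1\wedge\dots\wedge L_n$ over a finite language with infinite Herbrand base $\mathcal B_P$. A program is *covered* if every variable of a clause occurs in its head. For $I\subseteq\mathcal B_P$, the set $T_P(I)$ consists of the heads of the ground instances whose bodies hold in $I$. Fixed points of $T_P$ are *supported models*.

A *level mapping* is a bijection $\|\cdot\|:\mathcal B_P\to\{1,2,\dots\}$. The *length-lexicographic* one orders atoms by their number of symbols and breaks ties lexicographically. A program is *acyclic* if, for some level mapping, the head of every ground instance has a higher level than its body atoms. It then has exactly one supported model.

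Fix an integer $b\ge3$. Following [14; 3], put
$$R(I)=\sum_{A\in I}b^{-\|A\|},\qquad f_P=R\circ T_P\circ R^{-1}.$$
The domain $D$ of $f_P$ is a Cantor set. Fixing the first $l$ digits covers $D$ by $2^l$ *basic intervals* with endpoints in $D$, separated by gaps of length at least $b^{-l}/2$. Hence an approximation with error below $b^{-l}/4$ determines the first $l$ atoms.

**Example 2.1.** *Let $P$ consist of the fact $eq(X,X)$, over the constant $0$ and the unary symbol $s$, with the length-lexicographic level mapping. The digit $1$ occurs in $f_P(0)$ infinitely often but with density zero. So $f_P(0)$ is irrational.*

### 2.2 Connectionist Systems

We use the maximum norm, and write $u^+=\max(u,0)$ and $\mathrm{sat}(u)=\min(u^+,1)$. A *polyhedron* is a finite union of compact convex polytopes with rational vertices. A *PL map* is a continuous map which is affine on each of finitely many polyhedral pieces, all data being rational.

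By the max-min representation [20], the PL maps on $\mathbb R^d$ are exactly the functions of feed-forward networks with rational weights, ReLU hidden units and linear output units. A PL map on a polyhedron extends to the whole space: triangulate a surrounding cube compatibly, interpolate, and precompose with clamping to the cube.

A *network* is a PL map $N:\mathbb R^d\times\mathbb R\to\mathbb R^d$. On input $x$ it evolves by $s_{t+1}=N(s_t,x)$. One coordinate $y_t$ of $s_t$ is its *output*.

**Definition 2.2.** Let $X\subseteq[0,1]$ and $f:X\to[0,1]$. A network $N$ *stabilises* $f$, with *trapping region* $K$ and *settling time* $\tau$, if $K$ is a non-empty polyhedron whose interior contains $N(K\times[0,1])$, and
$$|y_t-f(x)|\le2^{-n}\qquad\text{for all }n\in\mathbb N,\ x\in X,\ s_0\in K,\ t\ge\tau(n).$$

**Lemma 2.3.** In this situation there is a constant $c$ with the following property. If $x\in X$, $s_0\in K$ and
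$$\|s_{t+1}-N(s_t,x)\|\le\delta:=2^{-n-c(\tau(n)+1)}\quad\text{for all }t,$$
then $|y_t-f(x)|\le2^{1-n}$ for all $t\ge\tau(n)$.

*Proof.* Let $L\ge2$ be a Lipschitz constant of $N$. Choose $c$ so that $2^c\ge L$ and $K$ contains the $2^{-c}$-neighbourhood of $N(K\times[0,1])$. Then all $s_t$ lie in $K$. The exact orbit starting at $s_{t-\tau(n)}$ is, after $\tau(n)$ steps, within $\delta L^{\tau(n)}\le2^{-n}$ of $s_t$. □

The lemma covers rounding, inexact weights and a fluctuating input, over unlimited time.

### 2.3 Computable Functions and Stack Machines

A function $f:[0,1]\to[0,1]$ is *computable* if two conditions hold [17]:

- There is a computable $\mu:\mathbb N\to\mathbb N$ such that $|x-x'|\le2^{-\mu(n)}$ implies $|f(x)-f(x')|\le2^{-n}$.
- An algorithm approximates $f(q)$ within $2^{-n}$, given $n$ and a dyadic $q$.

It is *polynomial-time computable* if $\mu$ is a polynomial and the algorithm takes time polynomial in $n$ and the length of $q$.

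A *stack machine* has finitely many control states, stacks and real *data registers*. There is at most one *rule* for each combination of a state and top symbols. A rule changes the state, may push, pop or exchange stacks, and applies a PL map, possibly depending on $x$, to the data. The data are never tested.

We encode such machines as in [22]. Number the states and symbols $1,\dots,p$, and put $B=2p+1$ and $I_j=[(2j-1)/B,\,2j/B]$. Pushing $j$ is the map $u\mapsto(u+2j-1)/B$, which takes $[0,1]$ onto $I_j$, and popping $j$ is its inverse. An infinite word is encoded by the point in the corresponding nested intervals; finite stacks are padded with blanks. State $j$ is encoded by the midpoint of $I_j$, and states are changed by translations. In these *proper* encodings, the control and stack registers stay at least $B^{-2}$ away from the endpoints of the $I_j$.

The *guard* of a rule is the box of all vectors whose control and stack registers lie in the intervals named by the rule, and whose data lie in a fixed rational box. Guards are disjoint, so the step map extends to a PL map. A *run* is a sequence of consecutive rule applications, starting from any vector in a guard. Repeated popping assigns a finite or infinite word to every real number. Padding the finite words, we see that every run passes through the same control states as some run on infinite words.

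## 3 Constructing Reversible Approximations

Throughout Sections 3, 4 and the construction in Section 5, let $f:[0,1]\to[0,1]$ be computable.

### 3.1 Straight-Line Programs

Digits cannot be extracted continuously from every real number. We avoid the bad points by taking a median, as in [18].

**Lemma 3.1.** There are finitely many PL maps $F:[0,1]^a\times[0,1]\to[0,1]^a$, called *instructions*, and a computable sequence of instruction words $\pi_n$, such that executing $\pi_n$ on input $x$ and any register contents leaves the first register within $2^{-n}$ of $f(x)$. If $f$ is polynomial-time computable, $\pi_n$ can be computed in time polynomial in $n$.

*Proof.* The word $\pi_n$ begins by resetting all registers. Let $k=\mu(n+1)+1$. Using repeated halving, it forms $x_i=x/2+i\,2^{-k-2}\in[0,1)$ for $i=0,1,2$. Call $x_i$ *safe* if its distance from $2^{-k}\mathbb Z$ is at least $2^{-k-3}$. At least two of the three are safe.

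For each $i$, set $u:=x_i$ and repeat the following $k$ times:

1. Set $c:=u$, and apply $c:=\mathrm{sat}(2c-\frac12)$ exactly $k+2$ times.
2. Set $u:=\mathrm{sat}(2u-c)$, and push the bit $c$ onto a stack, by a map affine in $c$.

If $x_i$ is safe, then $|u-\frac12|\ge2^{-k-3}$ at the start of every round. So $c$ becomes exactly the next binary digit, and the stack ends up holding the $k$-digit truncation $q$ of $x_i$. The number $\tilde x=\min(1,2q)$ satisfies $|\tilde x-x|\le2^{1-k}$, whence $|f(\tilde x)-f(x)|\le2^{-n-1}$.

Now take a fixed stack machine which, given these digits and $n$ in unary, computes a binary fraction within $2^{-n-1}$ of $f(\tilde x)$, writes it digit by digit into a data register, and then idles. Its saturated step map is one instruction. We initialise it afresh for each $i$, and repeat it often enough for all $k$-digit inputs. The number of repetitions is computable, and polynomial in the polynomial-time case.

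At least two of the three results are within $2^{-n}$ of $f(x)$. Hence so is their median, which is a PL function of them. □

### 3.2 Undoing the Computation

To make the computation invertible, we record the history of the control, following Bennett [4]. Real registers are shrunk instead of being overwritten.

**Lemma 3.2.** There are PL maps $H,\bar H:\mathbb R^e\times\mathbb R\to\mathbb R^e$, rational affine functions $\mathrm{val}$ and $\mathrm{tol}$ on $\mathbb R^e$, and rationals $A\ge1$ and $0<\eta\le1$, such that for every $x\in[0,1]$ the orbit $w_0=0$, $w_{t+1}=H(w_t,x)$ satisfies:

1. $\|w_t\|\le A-1$, and $\bar H(H(w,x),x)=w$ whenever $\|w-w_t\|\le\eta$.
2. The numbers $\epsilon_t:=\mathrm{tol}(w_t)$ do not depend on $x$, are non-increasing with limit $0$, and satisfy $\epsilon_t\ge2^{-t}$.
3. $|\mathrm{val}(w_t)-f(x)|\le\epsilon_t/2$.

If $f$ is polynomial-time computable, there is a polynomial $T$ with $\epsilon_t\le2^{-n}$ for $t\ge T(n)$.

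*Proof.* We use data registers $z,z'\in\mathbb R^a$ and $o,o',\epsilon\in\mathbb R$. Initially $o=\frac12$, $\epsilon=1$, and the others are zero. The permitted operations are:

- halving $z'$, $o'$ or $\epsilon$;
- exchanging $z$ with $z'$, or $o$ with $o'$;
- $z':=z'+F(\mathrm{sat}(z),x)$ for an instruction $F$, or $o':=o'+\mathrm{sat}(z_1)$.

Each is a bijection with a PL inverse.

To imitate $F$, halve $z'$ some number $j\ge1$ of times, add $F(\mathrm{sat}(z),x)$, and exchange $z$ with $z'$. This keeps all registers in $[-2,2]$ and makes an error of at most $2^{1-j}$.

A stack machine now carries out stages $n=1,2,\dots$, with at most one operation per step. In stage $n$ it computes and imitates $\pi_{n+2}$. It then halves $o'$ another $j$ times, adds $\mathrm{sat}(z_1)$ to it, exchanges $o$ with $o'$, and finally halves $\epsilon$. The instructions have a common Lipschitz constant, so a suitable $j=O(n+|\pi_{n+2}|)$ brings the new $o$ within $2^{-n-1}$ of $f(x)$. With $\mathrm{val}=o$ and $\mathrm{tol}=\epsilon$ we obtain (2) and (3). In the polynomial-time case each stage takes polynomial time, which gives $T$.

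Let the machine have $p'$ rules. Add a register $h$, initially $\frac12$, to which rule $i$ applies $h\mapsto(h+2i-1)/(2p'+1)$. In the guards, let $h$ range over $[0,1]$ and the other data over $[-3,3]$. The run keeps a uniform positive distance from the boundaries of the guards. Every rule is injective, and different rules have disjoint images because of $h$. So both the step map and its inverse extend to PL maps $H$ and $\bar H$. Translating the initial vector to $0$ gives (1). □

## 4 Constructing a Scheduler

Running $H$ is not enough, because it may be started in a state which only looks like a late stage of the computation. Restarting it periodically would bound the accuracy. We therefore let every long computation be interrupted, again and again, by complete shorter ones.

Such recursion goes back to Hooper [15]; see [16] for a refinement and [5] for its use with saturated linear systems. Our pattern of calls is adapted from the SMART machine of Cassaigne, Ollinger and Torres-Avilés [9]. An interrupting computation uses the registers of the interrupted one and restores them afterwards, as in catalytic computation [8]. Here it first shrinks their contents until they are a negligible perturbation of $0$.

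### 4.1 The Machine

The *scheduler* is a stack machine with data $(w,r)\in[-A,A]^e\times[0,1]$. Let $L\ge1$ be a rational Lipschitz constant of $H$, and let $\Gamma=8AL/\eta$. The following *letters* act on the data, each followed by clamping to the data box:

| Letter | Action | Letter | Action |
|---|---|---|---|
| $\mathtt s$ | $w:=w/\Gamma$ | $\bar{\mathtt s}$ | $w:=\Gamma w$ |
| $\mathtt h$ | $w:=H(w,x)$ | $\bar{\mathtt h}$ | $w:=\bar H(w,x)$ |
| $\mathtt o$ | $r:=(1+r)/2$ | $\bar{\mathtt o}$ | $r:=2r-1$ |
| $\mathtt c$ | $r:=r/2$ | $\bar{\mathtt c}$ | $r:=2r$ |

A ninth letter $\mathtt e$ leaves the data unchanged and *offers* the interval from $\mathrm{lo}=\mathrm{val}(w)-\mathrm{tol}(w)$ to $\mathrm{hi}=\mathrm{val}(w)+\mathrm{tol}(w)$, with *weight* $r$. The weight will limit how far the offer can move the output.

Fix an integer $m\ge1$ and put $M_k=(2m+1)^k$. There is a procedure $S_\alpha$ for each $\alpha\in\{\mathtt s,\mathtt h,\mathtt c,\bar{\mathtt c},\bar{\mathtt h},\bar{\mathtt s}\}$. Its *body* is the word $(\alpha S_\alpha)^{m_\alpha}E$, where $m_{\mathtt c}=m_{\bar{\mathtt c}}=1$, all other $m_\alpha$ equal $m$, and
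$$E=\mathtt sS_{\mathtt s}\ \mathtt hS_{\mathtt h}\ \mathtt o\ \mathtt cS_{\mathtt c}\ \mathtt e\ \bar{\mathtt c}S_{\bar{\mathtt c}}\ \bar{\mathtt o}\ \bar{\mathtt h}S_{\bar{\mathtt h}}\ \bar{\mathtt s}S_{\bar{\mathtt s}}.$$

A control state consists of a procedure $\alpha$, a direction $\uparrow$ or $\downarrow$, and a position. The position is $0$, a position $1,2,\dots$ in the body, or *end*. We write $q'$ for the state at the position after $q$. A state pointing at the name $S_\gamma$ is a *site* of $S_\gamma$.

There are two stacks, whose symbols are the sites and a token $\bullet$. With stack tops on the left, and $\nu$ denoting a site, the rules are
$$\begin{array}{rcll}
(\alpha,\uparrow,0;\ u,\ \bullet v)&\to&(\alpha,\uparrow,1;\ u,\ v)\\
(\alpha,\uparrow,\mathit{end};\ u,\ v)&\to&(\alpha,\uparrow,0;\ \bullet u,\ v)\\
(\alpha,\uparrow,0;\ u,\ \nu v)&\to&(\alpha,\downarrow,0;\ u,\ \nu v)&\text{(turn)}\\
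(\alpha,\downarrow,0;\ \bullet u,\ v)&\to&(\alpha,\downarrow,1;\ u,\ v)\\
(\alpha,\downarrow,\mathit{end};\ u,\ v)&\to&(\alpha,\downarrow,0;\ u,\ \bullet v)\\
(q;\ u,\ v)&\to&(q';\ u,\ v)&\text{(execute the letter at }q)\\
(\nu;\ u,\ v)&\to&(\gamma,\uparrow,0;\ \nu v,\ u)&\text{(call)}\\
(\gamma,\downarrow,0;\ \nu u,\ v)&\to&(\nu';\ v,\ u)&\text{(return)}.
\end{array}$$
In the last two rules, $\nu$ must be a site of $S_\gamma$. A call has *size* $k$ if the caller's first stack begins with $\bullet^k$ followed by a site. Let $\ell$ be the greatest body length plus two, and let $C=3\ell$.

**Lemma 4.1.** A call of size $k$ performs *iterations* of sizes $0,1,\dots,k-1,k-1,\dots,1,0$ and returns with both stacks restored. An iteration of size $j$ passes once through the body, and each procedure name in it causes a call of size $j$. Calls and iterations of size $k$ last at most $C^{k+1}$ steps.

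*Proof.* We use induction on $k$. After the call step, the stacks have the form $(\nu u,\ \bullet^k\tilde\nu v)$ with sites $\nu,\tilde\nu$. During an iteration of size $j$, in either direction, they are
$$(\bullet^j\nu u,\ \bullet^{k-j-1}\tilde\nu v).$$
So its calls have size $j<k$ and restore the stacks. Upward iterations move one token to the first stack and downward iterations move one back. This proves the first two claims.

Let $G_k$ be the greatest duration of a call of size $k$. An iteration of size $k$ lasts at most $\ell G_k$ steps, and $G_k\le3+2\ell\sum_{j<k}G_j$. Hence $G_k\le3(2\ell+1)^k$ and $\ell G_k\le C^{k+1}$. □

### 4.2 Runs from Arbitrary Configurations

**Lemma 4.2.** The sequence of control states of any finite run occurs as a segment of some call of finite size.

*Proof.* Let the run have $t$ steps. By Section 2.3 we may assume that the stacks are infinite words. Only their top $t$ symbols matter, so we may also assume that they have the form
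$$u=\bullet^{a}\nu_1\bullet^{b_1}\nu_3\bullet^{b_3}\nu_5\cdots,\qquad v=\bullet^{b_0}\nu_2\bullet^{b_2}\nu_4\bullet^{b_4}\cdots.$$
Let $\nu_0$ be the current state. Say that $\nu_i$ *fits* if it is a site of the procedure to which the state $\nu_{i-1}$ belongs.

Suppose that all $\nu_i$ with $i\ge1$ fit. Put $k_0=a+b_0$ if the current position is $0$, and $k_0=a+b_0+1$ otherwise. Put $k_i=k_{i-1}+b_i+1$. By the proof of Lemma 4.1, the configuration occurs in a call of size $k_0$, made at $\nu_1$ by a call of size $k_1$, made at $\nu_2$ by a call of size $k_2$, and so on. These calls return one at a time, so the one of size $k_t$ contains the next $t$ steps.

Otherwise let $\nu_i$ be the first site that does not fit. Replace $\nu_i,\nu_{i+1},\dots$ by sites that do, which is possible because every procedure has a site. Only the return rule distinguishes between sites. So both computations pass through the same states until the modified one pops the replacement of $\nu_i$. At that point the original one has no applicable rule. □

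**Lemma 4.3.** Every segment of $C^{k+3}$ steps of a call contains a complete call of size $k+1$.

*Proof.* The surrounding call has size greater than $k+1$, by Lemma 4.1. In any call of such size, the first nested call of size $k+1$ starts within $C^{k+2}+\ell$ steps of the beginning. Likewise, the last one finishes within $C^{k+2}+\ell$ steps of the end.

Take two successive calls of size $k+1$, and the innermost call containing both. The sizes of its iterations first rise and then fall. Hence the two calls lie in, or are, consecutive direct subcalls of it, and these are at most $2\ell+1$ steps apart. The gap between the two calls is therefore at most $2C^{k+2}+4\ell+1\le3C^{k+2}$. Each lasts at most $C^{k+2}$ steps, so every segment of $5C^{k+2}\le C^{k+3}$ steps contains one. □

### 4.3 The Quality of the Offers

**Definition 4.4.** An offer is *sound* if $\mathrm{lo}\le f(x)\le\mathrm{hi}$. It is *$k$-good* if, in addition, both endpoints are within $2\epsilon_{M_k}$ of $f(x)$ and its weight is at least $2^{-3^k-1}$. A *block of size $k$* is the execution of $E$ in an iteration of size $k$.

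**Lemma 4.5.** Whatever the data at its beginning, a block of size $k$ restores them at its end, and its own letter $\mathtt e$ makes a $k$-good offer.

*Proof.* We use induction on $k$. Blocks nested in the given one are smaller, so they do not affect the data and can be deleted. After this deletion, $\alpha S_\alpha$ with size $k$ executes $\alpha$ some number $n_k$ of times, where $n_k=1+2m_\alpha\sum_{j<k}n_j$. Thus $n_k=(2m_\alpha+1)^k$. With $M=M_k$, the block acts as
$$\mathtt s^{M}\,\mathtt h^{M}\,\mathtt o\,\mathtt c^{3^k}\,\mathtt e\,\bar{\mathtt c}^{3^k}\,\bar{\mathtt o}\,\bar{\mathtt h}^{M}\,\bar{\mathtt s}^{M}.$$

After $\mathtt s^M$ we have $\|w\|\le A\Gamma^{-M}$. After $t\le M$ further letters $\mathtt h$,
$$\|w-w_t\|\le A(L/\Gamma)^M\le\eta\,8^{-M}.$$
By Lemma 3.2(1), clamping has no effect and $\bar{\mathtt h}^M$ retraces these steps exactly. The other barred letters undo their partners as well.

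At $\mathtt e$, the registers $\mathrm{val}$ and $\mathrm{tol}$ differ from their values at $w_M$ by at most $8^{-M}\le\epsilon_M/4$. Hence
$$|\mathrm{val}(w)-f(x)|\le\tfrac34\epsilon_M\le\mathrm{tol}(w)\le\tfrac54\epsilon_M.$$
Finally, $r\ge\frac12$ after $\mathtt o$, so $r\ge2^{-3^k-1}$ at $\mathtt e$. □

Let $z^*$ be the proper encoding of $(\mathtt s,\uparrow,0;\ \nu\bullet^\infty,\ \bullet^\infty)$ with zero data, where $\nu$ is a site of $S_{\mathtt s}$. It is a rational vector. The run from $z^*$ is the *standard run*.

**Theorem 4.6.** For every $x\in[0,1]$:

1. Every run of $C^{k+3}$ steps makes a $1$-good, a $2$-good, …, and a $k$-good offer, in this order.
2. If step $t>C^{j+2}$ of a run makes an unsound offer, then its weight is at most $2^{-3^j}$.
3. The standard run is infinite, and all its offers are sound.

*Proof.* (1) By Lemmas 4.2 and 4.3, the run contains a complete call of size $k+1$. This contains blocks of sizes $1,\dots,k$ in order, and Lemma 4.5 applies.

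(2) Regard the first $t$ steps as a segment of a call. The offer belongs to a block of some size $k$. By Lemma 4.5, this block began before the run did. So $C^{k+1}\ge t$, and $k>j$.

The letter $\mathtt e$ directly follows a call of $S_{\mathtt c}$ of size $k$, which ends with iterations of sizes $j,\dots,0$ and a return. These take at most $C^{j+2}$ steps and therefore lie within the run. Their action on the data consists of complete blocks and at least $3^j$ letters $\mathtt c$. Since $r\le1$ beforehand, $r\le2^{-3^j}$ afterwards.

(3) The first $t$ steps of the standard run agree with those following the call step of a call of size greater than $t$. So a rule always applies, and every block begins within the run. □

## 5 Constructing Self-Stabilising Networks

The scheduler may leave its guards and must then be restarted. In a continuous network a restart can happen partially, and so produce another invalid state. We use two copies and restart them at staggered moments, so that one restart is always clean. The restarts are driven by a point on a circle which comes to rest once a copy runs properly. Trapping a circulating orbit in this way is suggested by the plugs used for flows [21].

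### 5.1 Restarting the Scheduler

Let $Q$ be the box of scheduler vectors, with control and stack registers in $[0,1]$, and let $\Delta$ be its diameter. Extend the step map to a PL map $G:Q\times[0,1]\to Q$.

There is a PL *alarm* $a:Q\to[0,2]$ which is $2$ outside the guards and $0$ along the standard run, for every $x$. Indeed, shrink the guards by $B^{-2}$ on each side in the control and stack coordinates. With $Q_0$ the union of the shrunken guards, put $a(z)=2\,\mathrm{sat}(B^2\,\mathrm{dist}(z,Q_0))$.

Let $\Sigma$ be the boundary of $[-1,1]^2$, parametrised proportionally to arc length by $\theta\in\mathbb R/12\mathbb Z$, starting at a corner. For $i=0,1$ let $J_i=[2,5]+i/2$, and define
$$\begin{aligned}
\sigma&=\mathrm{sat}\big(1-\mathrm{dist}(\theta,[0,7])\big),&
\rho_i&=\mathrm{sat}\big(1-8\,\mathrm{dist}(\theta,J_i)\big),\\
c_i&=2\,\mathrm{sat}\big(\mathrm{dist}(\theta,[3,4]+i/2)\big),&
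d_i&=2\,\mathrm{sat}\big(2-8\,\mathrm{dist}(\theta,\partial J_i)\big).
\end{aligned}$$

Copy $i$ has a vector $z_i\in Q$ and a latch $\lambda_i\in[0,2]$ which remembers alarms. (A permanent flag for invalid digits also appears in [6].) With $g_i=\max(\lambda_i,a(z_i))$, the update is
$$\begin{aligned}
z_i&:=z^*+\big(G(z_i,x)-z^*\text{, clamped coordinatewise to }[-\Delta(1-\rho_i),\Delta(1-\rho_i)]\big),\\
\lambda_i&:=\min\big(c_i,\max(g_i,d_i)\big),\\
\theta&:=\theta+\max\big(\sigma,\min(1,g_0,g_1)\big).
\end{aligned}$$
All right-hand sides use the old values. There are three cases:

- If $\rho_i=1$, the new $z_i$ is $z^*$.
- If $\rho_i=0$, the new $z_i$ is $G(z_i,x)$. Also $c_i=2$, so $g_i$ does not decrease.
- If $0<\rho_i<1$, then $c_i=d_i=2$, so the new $\lambda_i$ is $2$.

**Lemma 5.1.** If $g_i<2$ at time $t$, then $z_i$ lies in a guard at that time. Moreover, it is a configuration of the standard run, or it has been reached by an uninterrupted run since time $0$.

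*Proof.* The first claim holds because $a(z_i)<2$. If $t>0$, then at time $t-1$ either $\rho_i=1$, or $\rho_i=0$ and $g_i<2$. The second claim follows by induction. □

**Lemma 5.2.** For all $t_0$ and $W$, there are a copy $i$ and $W$ consecutive times in $[t_0,\,t_0+2W+20)$ at which $\rho_i=0$ and $g_i\le1$.

*Proof.* The speed of $\theta$ lies in $[0,1]$ and equals $1$ on $[0,7]$. So $\theta\notin[0,7]$ at some time $t_1\in[t_0,t_0+8]$.

Suppose first that $\theta$ stays outside $[0,7]$ up to and including time $t_1+W+5$. The remaining arc has length $5$, so one of the last five steps has speed below $1$. At that step some $g_i$ is below $1$. Outside $[0,7]$ we have $\rho_i=0$, so $g_i$ has not decreased since $t_1$. The $W$ times starting at $t_1$ are as required.

Otherwise $\theta$ enters $[0,7]$ at a time $t_2\le t_1+W+5$, at some $\varphi\in[0,1)$. It then visits $\varphi+1,\dots,\varphi+7$. Choose $i$ so that $\varphi$ has distance at least $\frac14$ from $\mathbb Z+i/2$. At all these positions, $d_i=0$ and $\rho_i\in\{0,1\}$.

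One of the positions lies in $[3,4]+i/2$, and there $z_i$ is set to $z^*$ and $\lambda_i$ to $0$. For the rest of the passage, $z_i$ is a configuration of the standard run and $g_i=0$. At time $t_2+7$ we have $\theta\in[7,8]$, and the speed is $\sigma=8-\theta$. By induction, $\theta$ equals $8$ from the next step on, and $g_i$ remains $0$. The $W$ times starting at $t_2+7$ are as required. □

### 5.2 The Output Unit

Let $\hat r:Q\to[0,1]$ be a PL map which equals $r$ on the guards of rules executing $\mathtt e$, and $0$ on the other guards. Put $\kappa_i=\min(16\,\hat r(z_i),\,2-g_i)$. In each step the output $y\in[0,1]$ is updated first by copy $0$ and then by copy $1$:
$$y:=\mathrm{sat}\Big(y+\min\big(\kappa_i,(\mathrm{lo}_i-y)^+\big)-\min\big(\kappa_i,(y-\mathrm{hi}_i)^+\big)\Big).$$
Such an update increases the error $\mathrm{err}=|y-f(x)|$ by at most $\kappa_i$, and a sound offer does not increase it at all. For a $k$-good offer with $k\ge1$ and $g_i\le1$, the new error is at most
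$$\max\big(2\epsilon_{M_k},\ \mathrm{err}-2^{3-3^k}\big).\tag{1}$$

We have defined a PL map on $\Sigma\times Z\times[0,1]$, where $Z$ is the box for $(z_0,z_1,\lambda_0,\lambda_1,y)$. It remains to extend it to the whole space. Let $\xi\in\mathbb R^2$ be the variable ranging over $\Sigma$. We first clamp all arguments to $[-1,1]^2\times Z\times[0,1]$.

The annulus $\frac14\le\|\xi\|\le1$ has a PL retraction onto $\Sigma$ which equals $4\xi$ on the inner boundary. To obtain it, cut each of the four trapezoids into two triangles and send inner corners to outer ones. On the annulus we apply this retraction and then the update, with the speed capped at $4\|\xi\|-1$. For $\|\xi\|\le\frac14$ we let the new $\xi$ be $4\xi$, and extend the other coordinates by any PL map into $Z$. The definitions agree at $\|\xi\|=\frac14$.

Call the resulting network $N_f$. It has bounded range, and every state with $\xi\ne0$ enters $\Sigma\times Z$ after finitely many steps. Let $K$ be the product of $\{\frac12\le\|\xi\|\le2\}$ with the closed $1$-neighbourhood of $Z$. In one step, $K$ is mapped into $\Sigma\times Z$, which lies in its interior.

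**Theorem 5.3.** Let $f:[0,1]\to[0,1]$.

1. Some network stabilises $f$ if and only if $f$ is computable.
2. Some network stabilises $f$ with polynomial settling time if and only if $f$ is polynomial-time computable.

In both cases the network can be chosen with bounded range, and so that its output converges to $f(x)$ from every initial state outside a linear subspace of codimension two.

*Proof.* Let $f$ be computable, and consider $N_f$. By the preceding paragraph, it suffices to treat orbits which start in $\Sigma\times Z$.

*The effect of unsound offers.* An update can increase the error only if $\kappa_i>0$. By Lemma 5.1 and Theorem 4.6(3), it then comes from an unsound offer of a run that began at time $0$. By Theorem 4.6(2), all increases from time $C^{k+4}$ onwards add up to at most
$$\sum_{j\ge k+2}2\cdot C^{j+3}\cdot16\cdot2^{-3^j}\ \le\ 2^{-3^{k+1}},\tag{2}$$
provided $k$ exceeds a constant depending only on $C$.

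*The computable case.* Take $m=1$. Given $n$, choose $k\ge1$ so large that (2) holds and both $2\epsilon_{M_k}$ and $2^{-3^{k+1}}$ are at most $2^{-n-1}$. Apply Lemma 5.2 with $t_0=C^{k+4}$ and $W=2^{3^k}C^{k+3}$. By Theorem 4.6(1), one copy makes at least $2^{3^k}$ offers that are $k$-good, all with $g_i\le1$.

The error is at most $1$ and its increases total less than $1$, so these offers cannot all reduce it by $2^{3-3^k}$. By (1), one of them leaves an error of at most $2^{-n-1}$. By (2), the error is at most $2^{-n}$ from time $t_0+2W+20$ onwards. This time depends neither on $x$ nor on the initial state.

*The polynomial-time case.* Let $T$ be the polynomial of Lemma 3.2. Choose $m$ so that $(2m+1)^j\ge T(3^{j+1})$ for all $j\ge1$. Then $2\epsilon_{M_j}\le2^{1-3^{j+1}}$. For large $k$, apply Lemma 5.2 with $t_0=C^{k+4}$ and $W=C^{k+3}$. We obtain $j$-good offers for $j=1,\dots,k$, in this order, all with $g_i\le1$.

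We claim that the error just before the $j$-th of them is at most $2^{3-3^j}$. For $j=1$ this bound is $1$. If it holds for $j$, then by (1) the error after that offer is at most $2^{1-3^{j+1}}$. By (2) it never again exceeds $2^{2-3^{j+1}}$, which gives the claim for $j+1$.

In particular, the error is at most $2^{2-3^{k+1}}$ from time $C^{k+4}+2C^{k+3}+20$ onwards. Taking $k=\log_3n+O(1)$ yields $\tau(n)=O(n^{\log_3C})$.

*The converses.* Let any network $N$ stabilise $f$ with trapping region $K$. Write $y_t(s,x)$ for its output at time $t$ when started in $s$, and put
$$\omega_t=\max\{|y_t(s,x)-y_t(s',x)|:\ s,s'\in K,\ x\in[0,1]\}.$$
Since $K$ is invariant, the compact set $y_t(K,x)$ contains all later outputs, and hence $f(x)$. So the error from time $t$ onwards is at most $\omega_t$. The numbers $\omega_t$ tend to $0$, and they can be approximated effectively using finite nets and a Lipschitz constant. A settling time can therefore be found by search.

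For a fixed rational $s\in K$, the function $y_t(s,\cdot)$ has Lipschitz constant $2^{O(t)}$. It can be evaluated exactly at a dyadic $q$ with numbers whose length is linear in $t$ and the length of $q$. Taking $t=\tau(n+2)$ gives both conditions of Section 2.3, with polynomial bounds if $\tau$ is polynomial. □

The exceptional initial states and the unending internal activity of $N_f$ cannot in general be avoided.

**Proposition 5.4.** Let $N$ stabilise $f$ with trapping region $K$, and let $x$ be rational with $f(x)$ irrational. Then $N(\cdot,x)$ has no periodic point in $K$, and $K$ is not convex. If $N$ has bounded range, there is an initial state from which the output does not converge to $f(x)$.

*Proof.* The points of $K$ fixed by a given iterate form a polyhedron. If it is non-empty, it contains a rational point. The outputs from that point are rational and periodic, so they do not converge to $f(x)$. The other claims follow from Brouwer's theorem, applied to $K$ and to a cube containing the range of $N$, respectively. In the second case the set of fixed points again contains a rational point. □

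By Example 2.1, this applies already to a program consisting of one fact.

### 5.3 Other Architectures

**Corollary 5.5.** Let $N$ stabilise $f$ with trapping region $K$ and settling time $\tau$.

1. Some network with a single hidden layer stabilises $f$ with settling time $O(\tau+1)$.
2. There is a fixed multi-layer recurrent architecture with logistic hidden units such that, for every $n$, suitable real weights give an error of at most $2^{1-n}$ from all states in $K$ and at all times $t\ge\tau(n)$. The same holds for Gaussian units with weighted-sum input.

*Proof.* (1) Write $N$ as $p$ consecutive ReLU layers followed by an affine map. Take the activations of all layers, together with an output unit, as the new state, and update them simultaneously. The first layer reads $x$ and the affine image of the last. After $p$ steps this system runs $p$ interleaved orbits of $N$.

Let $K_j$ be the closed $\delta_j$-neighbourhood of the image of $K\times[0,1]$ in layer $j$. For small rationals $\delta_1\ll\dots\ll\delta_p$, each $K_j$ is mapped into the interior of the next, cyclically, and the affine image of $K_p$ lies in $K$. The product of the $K_j$ with a large interval for the output unit is a trapping region.

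(2) By Lemma 2.3 it suffices to approximate $u^+$ locally uniformly with a fixed number of units, as is done in [23] for many activations $\phi$. For our two, first and second difference quotients of $\phi$ approximate $u$ and $u^2$, and hence products. As $M\to\infty$, the function $u^+$ is the locally uniform limit of $u\,\phi(Mu)$ for the logistic function, and of $u\,\phi(e^{-Mu})$ for $\phi(u)=e^{-u^2}$. In the latter case,
$$e^{-Mu}=\lim_{\gamma\to0}e^{M^2/(4\gamma^2)}\,\phi\big(\gamma u+M/(2\gamma)\big)$$
locally uniformly. □

## 6 Encoding and Extracting Logic Programs

We identify subsets of $\mathbb N$ and interpretations with their digit sequences. An operator $\Phi$ on such sequences is *computable* if an algorithm finds the first $l$ digits of $\Phi(J)$ in $T(l)$ steps, reading at most the first $T(l)$ digits of $J$, for some computable $T$. By compactness, every oracle algorithm that succeeds on all $J$ has such a bound.

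### 6.1 From Programs to Networks

**Lemma 6.1.** If $\Phi$ is computable, then $R\circ\Phi\circ R^{-1}$ extends to a computable $f:[0,1]\to[0,1]$. If $T$ is a polynomial, $f$ is polynomial-time computable.

*Proof.* Extend linearly across the gaps of $D$, and constantly to its right. As in [3], let $f_l$ be constant on each basic interval of depth $T(l)$, with the value given by the first $l$ output digits. Extend $f_l$ in the same way. Then $|f-f_l|\le b^{-l}$, and $f_l$ has Lipschitz constant at most $2b^{T(l)}$. To evaluate $f_l$ at a dyadic point, descend digit by digit to the interval or gap containing it, and run the algorithm for $\Phi$ at most twice. □

**Theorem 6.2.** Let $P$ be a finite covered program with a computable level mapping.

1. One network stabilises $f_P$. Its output converges to $f_P(x)$ for all $x\in D$ and all initial states outside a linear subspace of codimension two.
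2. For the length-lexicographic level mapping, the network and a polynomial $p$ can be chosen as follows. From any state of the trapping region, on input $R(I)$, and under errors of at most $2^{-p(l)}$ per step, the output determines the first $l$ atoms of $T_P(I)$ at all times $t\ge p(l)$.
3. One network stabilises the map sending $R(I)$ to the number whose digit $\langle n,l\rangle$ is the truth value of the $l$-th atom in $T_P^n(I)$. Here $\langle\cdot,\cdot\rangle$ is any computable bijective pairing.

*Proof.* Since $P$ is covered, matching a ground atom against a clause head determines the whole ground instance. So $T_P$ is computable, and so is the operator in (3). Lemma 6.1 and Theorem 5.3 give (1) and (3).

For (2), let the $l$-th atom have $h$ symbols. The body atoms relevant to the first $l$ atoms have at most $ch$ symbols, where $c$ depends only on $P$. It suffices to list all atoms up to that length in time polynomial in $l$.

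If the language has two unary function symbols, or one of higher arity, the number of atoms grows exponentially with the length. Then $h=O(1+\log l)$, and we can go through all strings of length at most $ch$. Otherwise there is just one function symbol of positive arity, and it is unary. Then $h=O(l)$, and the polynomially many atoms of length at most $ch$ can be listed directly. Now apply Lemma 6.1, Theorem 5.3(2) and Lemma 2.3. □

Part (3) needs no bound on the number of iterations, although we claim no polynomial settling time for it.

### 6.2 From Networks to Programs

Let the language contain $0$, $s$ and unary predicates $in$ and $out$, where $in$ occurs in no clause head of $P$. We say that $P$ *defines* $\Phi$ if, for every $J\subseteq\mathbb N$, adding the facts $in(s^n(0))$ for $n\in J$ yields exactly one supported model $M$, and $\Phi(J)=\{n: out(s^n(0))\in M\}$.

**Theorem 6.3.** For $\Phi:2^{\mathbb N}\to2^{\mathbb N}$ the following are equivalent:

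1. A finite covered acyclic program defines $\Phi$.
2. A finite covered program defines $\Phi$.
3. A network stabilises $R\circ\Phi\circ R^{-1}:D\to D$.

The translations are effective, where a network is given together with its trapping region.

*Proof.* Clearly (1) implies (2).

Assume (2). Being a supported model is the conjunction of one condition for each ground atom. Each condition involves finitely many atoms and digits of $J$, and can be written down effectively. By compactness and uniqueness, finitely many of them force the value of $out(s^n(0))$, and a search finds them. So $\Phi$ is computable, and (3) follows from Lemma 6.1 and Theorem 5.3.

Assume (3). The converse part of the proof of Theorem 5.3 applies with $D$ in place of $[0,1]$. It lets us approximate $R(\Phi(J))$ from $J$, and thus read off its digits. Hence some counter machine decides whether $n\in\Phi(J)$, starting in state $q_0$ with $n$ in its first counter and reading the digits of $J$ in order. By König's lemma, its running time has a bound $t(n)$ independent of $J$.

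For each state $q$ we use a predicate $q(X,T,U,V,\vec C)$. The arguments are the query, a time budget, the remaining time, the reading position and the counters. We take the clauses
$$\begin{aligned}
out(X)&\leftarrow q_0(X,0,0,0,X,\vec0),\\
q(X,T,0,V,\vec C)&\leftarrow q_0(X,s(T),s(T),0,X,\vec0)&&\text{for non-final }q,\\
q(X,T,s(U),V,\vec C)&\leftarrow q_1(X,T,U,V,\vec C_1)&&\text{for each counter transition}.
\end{aligned}$$
Zero tests and decrements are expressed by the patterns $0$ and $s(C)$ in the head. A reading instruction gives the two clauses
$$\begin{aligned}
q(X,T,s(U),V,\vec C)&\leftarrow in(V)\wedge q_1(X,T,U,s(V),\vec C),\\
q(X,T,s(U),V,\vec C)&\leftarrow\neg in(V)\wedge q_2(X,T,U,s(V),\vec C).
\end{aligned}$$
The accepting state is a fact, and the rejecting state has no clause. This program is covered.

Follow any path of dependencies from a ground atom with query $n$. The remaining time decreases until the path ends or restarts with a larger budget. After a restart, the path follows a true computation on some input. So there is no further restart once the budget exceeds $t(n)$, and every path is finite.

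As the dependency graph is finitely branching, each atom depends on finitely many others. We can therefore enumerate the atoms so that each comes after all those it depends on, and the program is acyclic. In its supported model, $out(s^n(0))$ holds exactly when the machine accepts. □

## 7 Conclusions and Future Work

For rational ReLU networks and functions on the unit interval, self-stabilisation costs no computational power, and it preserves polynomial time. A finite covered program with a computable level mapping therefore corresponds to a single robust network. For the length-lexicographic mapping, obtaining $l$ atoms requires polynomially many steps and bits of precision, and no new units or weights.

We have not tried to minimise the degree of these polynomials, and it would be interesting to know whether self-stabilisation forces a superlinear slowdown. For logistic and Gaussian units the size is fixed, but the weights still depend on the accuracy. We do not know whether one set of weights can suffice there.

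The programs of Theorem 6.3 are exact, but they simulate an algorithm and need not be easy to read. We have also said nothing about training. Finding learning rules which preserve a trapping region and the convergence of the output is a natural next step.
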